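# A sharp infeasibility threshold for solving nonlinear symmetric equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of evaluations needed to solve $F(x)=0$ in a closed convex set $C\subset R^n$. The mapping $F$ has a symmetric, possibly indefinite Jacobian, is bi-Lipschitz with known constants $m\le M$, and has a zero in $C$. It may be evaluated only within distance $\theta\|F(x_0)\|/m$ of $C$, where $x_0\in C$ is the initial point. Let $\kappa=M/m$. For every $C\ne R^n$ with nonempty interior, we show that $\theta=1/2$ is the exact threshold for a cost that is independent of $n$ for all $\kappa$. If $\theta\ge1/2$, a norm descent derivative-free algorithm reduces the residual by a factor $\varepsilon$ with $O(\kappa^2\log(\kappa/\varepsilon))$ evaluations. If $\theta<1/2$ is fixed and $\kappa$ is large, halving the residual takes $\kappa^{\Theta(n)}$ evaluations in the worst case, even with randomization and derivatives. The exponent of $\kappa$ is exactly $n-1$ for $\theta=0$. Up to a logarithmic factor, it is at most $n/2+1$ for every $\theta>0$.

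**Keywords:** Nonlinear symmetric equations, Convex constraints, Derivative-free method, Evaluation complexity.

## 1. Introduction

This paper is concerned with the constrained equations
$$F(x)=0,\qquad x\in C,\tag{1.1}$$
where $C\subset R^n$, $n\ge2$, is closed and convex with nonempty interior, and the Jacobian $J(x)$ of $F$ is symmetric. KKT systems, saddle point problems and discretized boundary value problems have this symmetry, and their Jacobians are often indefinite. The set $C$ may describe the states at which the model is meaningful, so that evaluations far from $C$ are unavailable.

For $C=R^n$, Li and Fukushima [2] observed that symmetry allows the gradient of $\frac12\|F\|^2$ to be replaced by a difference of two values of $F$. This led to norm descent quasi-Newton methods [3] and to methods of conjugate gradient type [1, 4]. Grapiglia and Chorobura [5] gave evaluation bounds for derivative-free line search methods. For $C\neq R^n$, the usual derivative-free projection methods rely on monotonicity; see [6, 7]. Liu and Feng [1] closed their paper by asking how symmetric equations can be solved under convex constraints. Their analysis uses the inequalities
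$$m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|,\tag{1.2}$$
and we work under the same condition, with $\kappa=M/m$.

The closest earlier work is that of Su, Zhang and Zhao [8]. They solve the unconstrained problem with $O(\kappa^2\log(1/\varepsilon))$ evaluations. For fixed spectral bounds, they prove that the deterministic complexity becomes $\exp(\Theta(n))$ when evaluations are confined to a unit ball containing the solution. They recover a dimension-free bound by continuation under an additional localization certificate. Related bounds without nonsingularity are given in [9]–[12].

It remains to know how much infeasibility removes this obstruction, and what the problem costs when less is allowed. Let $x_0\in C$ and $\rho=\|F(x_0)\|>0$, and suppose that $F$ may be evaluated only in
$$V=\{x:\operatorname{dist}(x,C)\le\theta\rho/m\}.\tag{1.3}$$
We assume symmetry and (1.2) on $V$, and that (1.1) has a solution. A method knows $C,x_0,m,M,\theta$, chooses its evaluation points adaptively, and must return $\hat x\in C$ with $\|F(\hat x)\|\le\varepsilon\rho$. The points $x_0$ and $\hat x$ count as evaluations.

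Let $N$ be the least number of evaluations with which a randomized method achieves $\varepsilon=1/2$ with probability at least $2/3$, for all $x_0$ and $F$. For every $C\neq R^n$, even a half-space, we prove the following bounds.

| Margin | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|
| $\theta=0$ | $\frac23(\kappa/100)^{n-1}$ | $(c\kappa)^{n-1}$ |
| $0<\theta<\frac12$ | $\big(10^{-6}(1-2\theta)^6\kappa\big)^{(n-3)/8}$, for $n\ge4$ | $(c\kappa/\theta^2)^{n/2+1}\log2\kappa$ |
| $\theta\ge\frac12$ | | $c\kappa^2\log2\kappa$ |

Thus a positive margin reduces the cost in high dimension to roughly its square root or less, and the margin $1/2$, but no smaller one, removes the dimension. The upper bounds are deterministic. The first two count evaluations only, while the third is attained by a simple algorithm with $O(n)$ storage. The lower bounds hold for $C^\infty$ mappings that satisfy (1.2) on all of $R^n$, even if every derivative is supplied. We also show that the unit ball must be enlarged by a factor of order exactly $\kappa$ before a dimension-free method exists.

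Section 2 presents the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Norms are Euclidean, $B(x,R)$ is a closed ball, $P_C$ is the projection onto $C$, and $F_0=F(x_0)$. We take $0<\varepsilon\le1/2$, and $c$ denotes positive absolute constants.

## 2. Algorithm

In this section $\theta\ge1/2$. We follow the classical Newton homotopy [13]
$$F(x(t))=tF_0,\qquad 1\ge t\ge0.$$
This path may leave $C$. However, its length is at most $\rho/m$ and both of its ends are feasible, which explains the constant $1/2$. The path can come close to the boundary of $V$ only near $t=1/2$. We therefore choose steps in $t$ proportional to
$$\nu(t)=\min\{t,\mu(t)\},\qquad \mu(t)=\max\Big\{\big|t-\tfrac12\big|,\ \frac1{4\kappa^2}\Big\}.$$

For a target $b$, put $G=F-b$. The corrector uses the difference of Li and Fukushima [2] with a fixed increment:
$$g(w)=\frac{G(w+\lambda G(w))-G(w)}{\lambda},\qquad w_{j+1}=w_j-\lambda^2g(w_j),\qquad\lambda=\frac1{4M}.\tag{2.1}$$

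**Algorithm 2.1**

- Step 0: Set $t_0=1$ and $k=0$.
- Step 1: If $\|F(x_k)\|\le\varepsilon\rho/\kappa$, return $P_C(x_k)$.
- Step 2: Set $t_{k+1}=t_k-\nu(t_k)/8$.
- Step 3: Starting from $w_0=x_k$, perform $\lceil88\kappa^2\rceil$ steps of (2.1) with $b=t_{k+1}F_0$. Call the result $x_{k+1}$.
- Step 4: Increase $k$ by one and return to Step 1.

**Remark 2.1.** One step of (2.1) is an ascent step followed by a descent step; see [14] for step-sizes of both signs in convex-concave problems. The rate of this corrector has the order already obtained in [8] by a proximal method, and the merit function in Lemma 3.2 is related to the envelopes used there. We give a direct proof because the location of every evaluation matters here.

## 3. Global Convergence

**Assumption H**

(i) $F$ is continuously differentiable on a neighborhood of the set $V$ in (1.3), and $J$ is symmetric on $V$.

(ii) The inequalities (1.2) hold for all $x,y\in V$.

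(iii) $F$ has a zero $x^*\in C$.

Since $V$ is convex, $F=\nabla h$ on $V$ for some potential $h$. By (ii), $x^*$ is unique and the singular values of $J$ lie in $[m,M]$.

Condition (ii) is inequality (3.5) of [1]. On $R^n$ it follows from the bounds on the singular values by Hadamard's theorem [15]: a $C^1$ mapping of $R^n$ with $\|J^{-1}\|\le1/m$ everywhere is a bijection, and its inverse is then $1/m$-Lipschitz. On a general convex set this implication fails, as the gradient of $e^s\cos y$ on a long rectangle shows. We therefore assume (ii) explicitly.

**Lemma 3.1.** *Let Assumption H hold with $\theta\ge1/2$. For each $t\in[0,1]$ there is $x(t)\in V$ with $F(x(t))=tF_0$, and $B(x(t),\mu(t)\rho/m)\subset V$.*

*Proof.* Put $L=\rho/m$. Suppose that $x\in V$ and $F(x)=tF_0$. By (1.2),
$$\|x-x^*\|\le tL,\qquad\|x-x_0\|\le(1-t)L,\qquad\|x_0-x^*\|\ge L/\kappa.$$
The first two inequalities give $\operatorname{dist}(x,C)\le(\frac12-|t-\frac12|)L$. The point $z=tx_0+(1-t)x^*$ belongs to $C$, and
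$$\|x-z\|^2=t\|x-x_0\|^2+(1-t)\|x-x^*\|^2-t(1-t)\|x_0-x^*\|^2\le t(1-t)(1-\kappa^{-2})L^2.$$
Hence $\|x-z\|\le(\frac12-\frac1{4\kappa^2})L$. Together these bounds give $B(x,\mu(t)L)\subset V$.

The set of $t\in[0,1]$ with $tF_0\in F(V)$ contains $1$ and is closed by (1.2). We have just shown that the preimages are interior points of $V$, so the set is relatively open by the inverse function theorem. It is therefore $[0,1]$. ∎

**Lemma 3.2.** *Let Assumption H hold. Suppose that $G(z)=0$, $B(z,2r/m)\subset V$, $w_0\in V$ and $\|G(w_0)\|\le r$. Then all evaluations in (2.1) lie in $B(z,2r/m)$, and*
$$\|G(w_j)\|^2\le\frac53\Big(1-\frac3{80\kappa^2}\Big)^jr^2.$$

*Proof.* Call $w\in V$ good if $\|G(w)\|\le3r/2$. By (1.2), both $w$ and $w+\lambda G(w)$ then lie within $15r/(8m)$ of $z$. Let $f$ be a potential of $G$, and define near good points
$$\Phi(w)=f(w+\lambda G(w))-f(w)-\frac\lambda2\|G(w)\|^2.$$
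Since $G$ is $M$-Lipschitz and $\lambda M=1/4$,
$$\tfrac38\lambda\|G(w)\|^2\le\Phi(w)\le\tfrac58\lambda\|G(w)\|^2.\tag{3.1}$$
Differentiation and the symmetry of $J$ give
$$\nabla\Phi(w)=\lambda(I+\lambda J(w))g(w),\qquad\tfrac34I\preceq I+\lambda J(w)\preceq\tfrac54I.$$
For good points $w,w'$, (1.2) yields
$$m\|G(w)\|\le\|g(w)\|\le M\|G(w)\|,\qquad\|g(w)-g(w')\|\le9M^2\|w-w'\|.$$

Suppose that $\|G(w)\|^2\le5r^2/3$, and put $g=g(w)$. The segment $w(\tau)=w-\tau\lambda^2g$, $0\le\tau\le1$, has length at most $\|G(w)\|/(16M)$. It therefore lies in the ball, and it consists of good points because $\frac{17}{16}\sqrt{5/3}<\frac32$. Along it $\|g(w(\tau))-g\|\le\frac9{16}\tau\|g\|$. Thus
$$\Phi(w(1))-\Phi(w)\le-\lambda^3\|g\|^2\int_0^1\Big(\frac34-\frac{45}{64}\tau\Big)d\tau\le-\frac38\lambda^3m^2\|G(w)\|^2\le-\frac{3\Phi(w)}{80\kappa^2}.$$
The result follows from (3.1) by induction on $j$. ∎

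**Theorem 3.1.** *Let Assumption H hold with $\theta\ge1/2$. Algorithm 2.1 evaluates $F$ only in $V$, and $\|F(x_{k+1})\|<\|F(x_k)\|$ for every $k$. It returns $\hat x\in C$ with $\|F(\hat x)\|\le\varepsilon\rho$ after at most $c\kappa^2\log(\kappa/\varepsilon)$ evaluations.*

*Proof.* Write $\nu_k=\nu(t_k)$. Since $\nu$ is $1$-Lipschitz, $\frac78\nu_k\le\nu_{k+1}\le\frac98\nu_k$. We claim that
$$\|F(x_k)-t_kF_0\|\le\nu_k\rho/20.\tag{3.2}$$
This holds for $k=0$. If it holds for $k$, then
$$\|F(x_k)-t_{k+1}F_0\|\le\tfrac7{40}\nu_k\rho\le\nu_{k+1}\rho/5=:r.$$
By Lemma 3.1, Lemma 3.2 applies with $z=x(t_{k+1})$. Since $\frac53e^{-3.3}<\frac1{16}$, Step 3 reduces the bound $r$ to $r/4$. This proves (3.2) for $k+1$. It follows that
$$\|F(x_{k+1})\|\le\big(t_k-\tfrac{11}{160}\nu_k\big)\rho<\big(t_k-\tfrac1{20}\nu_k\big)\rho\le\|F(x_k)\|.$$

To count the steps, put $a=1/(4\kappa^2)$. While $t_k>\frac12+a$, each step multiplies $t_k-\frac12$ by $7/8$. At most $17$ steps have $|t_k-\frac12|\le a$. While $\frac14\le t_k<\frac12-a$, each step multiplies $\frac12-t_k$ by $9/8$. Afterwards each step multiplies $t_k$ by $7/8$. Since $\|F(x_k)\|\le\frac{21}{20}t_k\rho$, the algorithm stops within $c\log(\kappa/\varepsilon)$ steps. Finally,
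$$\|F(P_C(x_k))\|\le M\|x_k-x^*\|\le\kappa\|F(x_k)\|\le\varepsilon\rho.\qquad∎$$

We turn to smaller margins. Call a mapping *consistent* if it satisfies Assumption H and agrees with all values observed so far. The next theorem adapts bisection by topological degree, as used for fixed points in [10, 11]. Its proof does not use symmetry.

**Theorem 3.2.** *Under Assumption H with $\theta=0$, a deterministic method attains accuracy $\varepsilon$ with at most $(c\kappa)^{n-1}\log(1/\varepsilon)$ evaluations.*

*Proof.* By restarting, it suffices to halve the residual. Put $\eta=\rho/(2M)$, and let $K=C\cap B(z,R)$ with $z\in C$ and $R\ge\eta/2$. By comparison of volumes, the sphere $\partial B(z,R)$ has an $\eta$-net of at most $2n(1+2R/\eta)^{n-1}\le2n(4R/\eta)^{n-1}$ points. The projection $P_K$ is nonexpansive and maps this sphere onto $\partial K$, so it produces an $\eta$-net of $\partial K$.

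Evaluate $F$ on this net, and stop if some residual is at most $\rho/2$. Otherwise, let $x\in\partial K$ be within $\eta$ of a net point $w$. Every consistent mapping sends $x$ into the ball $B(F(w),\rho/2)$, which excludes $0$. By linear homotopy, all consistent mappings have the same degree on $K$ at $0$. This degree is $\pm1$ if their zero lies in $K$, and $0$ otherwise. Hence the observed values decide whether $x^*\in K$.

Initially $x^*\in B(x_0,2\kappa\eta)$. Given $x^*\in B(z,R)$ with $R>\eta$, cover $C\cap B(z,R)$ by at most $5^n$ balls of radius $R/2$ centered in $C$. Test each of them and keep one that contains $x^*$. Once $R\le\eta$, the center has residual at most $\rho/2$. Summing over the radii, the tests use at most $4n5^n(4\kappa)^{n-1}$ evaluations. ∎

With a positive margin, symmetry becomes useful, because the potential can be approximated on a much coarser net than its gradient. The next lemma shows that such an approximation locates the solution, with an error bound that does not involve $M$. Its proof is a quantitative linking argument; see [16] for linking in critical point theory.

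**Lemma 3.3.** *Let $F=\nabla h$ and $\tilde F=\nabla\tilde h$ satisfy Assumption H on the same set $V$, with zeros $x^*$ and $\tilde x$. Suppose that $B=B(x^*,R)\subset V$ and that the oscillation of $h-\tilde h$ on $B$ is at most $\omega=mR^2/12$. Then $\|x^*-\tilde x\|<2R$.*

*Proof.* We may assume $x^*=0$ and $h(0)=0$. Let $D_+$ and $D_-$ be closed balls about $0$ in the positive and negative spectral subspaces of $J(0)$. Choose their radius at most $R/4$ and so small that $\pm h>0$ on $D_\pm\setminus\{0\}$. Let $\chi\ge0$ be smooth and positive exactly on $\|x\|<R/2$, and let $\varphi_t$ be the flow of $\chi F$.

Along the forward orbit of a point of $\partial D_+$, the function $h$ increases at the rate $\chi\|F\|^2$. The orbit thus stays away from $0$. Since $h$ is bounded on $B$, the orbit must come arbitrarily close to the sphere $\|x\|=R/2$. The increase of $h$ is the integral of $\|F(x)\|\ge m\|x\|$ with respect to arc length, so its limit is at least
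$$\int_{R/4}^{R/2}mt\,dt=\tfrac3{32}mR^2>\omega.$$
The same argument applies to $-h$ and backward orbits from $\partial D_-$. By compactness and monotonicity, there is $T$ such that
$$\Delta(u,v)=h(\varphi_T(v))-h(\varphi_{-T}(u))$$
exceeds $\omega$ on the boundary of $D=D_-\times D_+$. Moreover, $\Delta\ge0$ on $D$, with equality only at the origin.

Suppose that $\|\tilde x\|\ge2R$. Then $\|\tilde F\|\ge mR$ on $B$. Let $\Psi_t$ be the flow of $-\tilde F/\|\tilde F\|$. For $\|x\|<R/2$ and $0\le t\le R/2$, it stays in $B$ and satisfies
$$h(\Psi_t(x))\le h(x)+\omega-mRt.$$
Define $\Theta_t:D\to R^n$ by $\Theta_t(u,v)=\Psi_t(\varphi_{-T}(u))-\varphi_T(v)$. At a zero of $\Theta_t$ we have $\Delta\le\omega-mRt$. Hence no $\Theta_t$ vanishes on $\partial D$, and $\Theta_{R/2}$ has no zero at all.

The only zero of $\Theta_0$ is the origin. Its derivative there is
$$(u,v)\mapsto e^{-T\chi(0)J(0)}u-e^{T\chi(0)J(0)}v,$$
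which is nonsingular. Thus $\Theta_0$ has degree $\pm1$, contradicting homotopy invariance. ∎

**Theorem 3.3.** *Under Assumption H with $0<\theta\le1/2$, a deterministic method attains accuracy $\varepsilon$ with at most $(c\kappa/\theta^2)^{n/2+1}\log(\kappa/\varepsilon)$ evaluations.*

*Proof.* Suppose that the zeros of all consistent mappings lie in $B(z,D)$, where $z\in C$ and $D\le\rho/m$. Initially this holds with $z=x_0$ and $D=\rho/m$. Put
$$R=\theta D/2,\qquad\eta=R/(7\sqrt\kappa),\qquad\ell=\lceil784\kappa/\theta^2\rceil.$$
The convex set $K=V\cap B(z,2D)$ has an $\eta$-net of at most $(1+56\sqrt\kappa/\theta)^n$ points. For each net point $w$, divide $[z,w]$ into $\ell$ equal parts and evaluate $F$ at all their endpoints.

Take two mappings that are still consistent, and let $f$ be the difference of their potentials, with $f(z)=0$. Then $\nabla f$ is $2M$-Lipschitz and vanishes at the evaluation points. For a net point $w$, and $x\in K$ within $\eta$ of $w$, we obtain
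$$|f(w)|\le\frac{4MD^2}{\ell}\le\frac{mR^2}{49},\qquad|f(x)-f(w)|\le M\eta^2=\frac{mR^2}{49}.$$
So the oscillation of $f$ on $K$ is less than $mR^2/12$. The ball of radius $R$ about either zero lies in $K$. By Lemma 3.3, the two zeros are within $2R\le D/2$ of each other.

Replace $z$ by the zero of any consistent mapping, and $D$ by $D/2$. After $\lceil\log_2(\kappa/\varepsilon)\rceil$ rounds, $\|F(z)\|\le MD\le\varepsilon\rho$. ∎

## 4. Worst-Case Problems

Call $F$ *regular* if it is $C^\infty$ on $R^n$ and its Jacobian is everywhere symmetric with singular values in $[m,M]$. By Hadamard's theorem, a regular mapping with a zero in $C$ satisfies Assumption H for every $\theta$.

In this section, a *successful method* is a randomized method that halves the residual with probability at least $2/3$ on every such mapping. Each evaluation may return all derivatives of $F$. We use the standard principle of hiding a perturbation [9, 17].

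**Lemma 4.1.** *Let $Q$ be a fixed mapping with $\|Q(x)\|>\|Q(x_0)\|/2$ on $C$. Let $W$ be the set of permitted evaluation points when $F(x_0)=Q(x_0)$. Let $F$ be a random regular mapping with a zero in $C$. Suppose that, for each $x\in W$, we have $F=Q$ near $x$ with probability at least $1-\pi$. Then a successful method needs at least $2/(3\pi)$ evaluations.*

*Proof.* Fix the random choices of a method with budget $N$. Run it on $Q$ until it stops, exhausts its budget, or requests a point outside $W$. With probability at least $1-N\pi$, the mapping $F$ gives the same answers, and then the method fails on $F$. Averaging over the random choices gives $N\pi\ge2/3$. ∎

Our problem is unchanged by rigid motions, by the dilations $F(x)\mapsto aF(x/a)$, $C\mapsto aC$, and by multiplying $F,m,M$ by a common positive constant.

If $C\ne R^n$, the largest ball in $C$ about an interior point touches $\partial C$, and its tangent hyperplane there supports $C$. Let $0<r\le1$, and dilate this ball to radius $(1+r^2)/(2r)$. Place the origin at depth $r$ below the point of contact. In coordinates $x=(s,v)\in R\times R^{n-1}$, we may then assume that
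$$\{(0,v):\|v\|\le1\}\subset C\subset\{s\le r\},\qquad x_0=0.\tag{4.1}$$

Put $\sigma=1/\sqrt2$. Fix a $C^\infty$ function $\psi$ with
$$\psi(t)=0\ \ (t\le0),\qquad\psi(t)=t-r/2\ \ (t\ge r),\qquad0\le\psi''\le2/r.$$
Then $0\le\psi'\le1$ and $\psi(t)\ge t-r/2$ for all $t$.

**Problem 4.1.** For $p\in R^d$ with $\|p\|\le\sigma$, define on $R\times R^d$
$$h_p(s,y)=s-\tfrac12s^2+\tfrac12\|y\|^2-\psi(u),\qquad u=s+2r-\sigma\psi(\|y-p\|).$$
The quadratic part has its stationary point at $(1,0)$. The last term is supported in a cone with a rounded tip, and it moves the stationary point to that tip.

**Lemma 4.2.** *The function $h_p$ has the following properties.*

*(i) Its Hessian is nonsingular, has exactly one negative eigenvalue, and has norm at most $4/r$. For $\xi=(a,b)\in R\times R^d$,*
$$-a^2\le\xi^T(\nabla^2h_p)^{-1}\xi\le(|a|+\sqrt2\|b\|)^2.\tag{4.2}$$

*(ii) It has a stationary point $(0,y^*)$ with $\|y^*\|\le\sigma$.*

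*(iii) If $\delta\ge0$, $s\le r+\delta$ and $\|y-p\|>\sigma(2\delta+7r)$, then $h_p$ equals its quadratic part near $(s,y)$.*

*Proof.* (i) Put $\zeta=\sigma\nabla_y\psi(\|y-p\|)$ and $T=\psi''(u)$. Then
$$\nabla^2h_p=\begin{pmatrix}-1&0\\0&P\end{pmatrix}-T\begin{pmatrix}1\\-\zeta\end{pmatrix}\begin{pmatrix}1\\-\zeta\end{pmatrix}^T,\qquad P\succeq I,\quad T\ge0,\quad\|\zeta\|\le\sigma,\tag{4.3}$$
where $P=I+\sigma\psi'(u)\nabla_y^2\psi(\|y-p\|)$. Both $\psi''(t)$ and $\psi'(t)/t$ lie in $[0,2/r]$, so $P\preceq(1+2/r)I$. Hence the norm of (4.3) is at most $1+3/r\le4/r$. The Sherman–Morrison formula gives
$$\xi^T(\nabla^2h_p)^{-1}\xi=-a^2+b^TP^{-1}b+\tau(a+b^TP^{-1}\zeta)^2,\qquad\tau=\frac T{1+T(1-\zeta^TP^{-1}\zeta)}\in[0,2).$$
This lies between $-a^2$ and $-a^2+\|b\|^2+2(|a|+\sigma\|b\|)^2$, which proves (4.2). The matrix is nonsingular for every $T\ge0$, so its inertia is the same as at $T=0$.

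(ii) If $p=0$, take $y^*=0$. Otherwise the intermediate value theorem gives $t\in[0,r]$ with $\|p\|-t=\sigma\psi'(t)$, and we take $y^*=p-tp/\|p\|$. At $(0,y^*)$ we have $\zeta=-y^*$ and $u\ge r$, so $\psi'(u)=1$. Therefore $\nabla h_p=(1-s-\psi'(u),\,y+\psi'(u)\zeta)$ vanishes there.

(iii) Under these conditions, $u\le\delta+3r-\sigma(\|y-p\|-r/2)<0$. ∎

**Theorem 4.1.** *Let $C\ne R^n$ and $\theta\ge0$. There is $x_0\in C$ from which every successful method needs at least*
$$\frac23\Big(\sqrt{2\theta}+\frac{10}{\sqrt\kappa}\Big)^{-2(n-1)}$$
*evaluations. This remains true if $J$ is known to have exactly one negative eigenvalue.*

*Proof.* Put $q=(\sqrt{2\theta}+10/\sqrt\kappa)^2$. We may assume $q<1$. Choose
$$\alpha^2=\frac2{2+\sqrt{\theta\kappa}},\qquad m=\frac1{1+2\alpha^2},\qquad r=\frac4{\alpha^2m\kappa},\qquad\delta=\frac\theta m.$$
Then
$$2\delta+7r=2\theta+4\theta\alpha^2+\frac{28}{\alpha^2\kappa}+\frac{56}\kappa\le2\theta+22\sqrt{\theta/\kappa}+\frac{84}\kappa\le q.$$
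In particular $r<1/7$. Assume (4.1), take $d=n-1$, and let $p$ be uniformly distributed in $B(0,\sigma)$. Let $F$ be the gradient of $h_p(s,v/\alpha)$.

By Lemma 4.2(i), $\|J\|\le4/(r\alpha^2)=m\kappa$. Applying (4.2) to $(a,\alpha b)$ gives $\|J^{-1}\|\le1+2\alpha^2=1/m$. So $F$ is regular, and its zero $(0,\alpha y^*)$ belongs to $C$.

Let $Q(s,v)=(1-s,v/\alpha^2)$. Then $\|Q(0)\|=1$, and $\|Q\|\ge1-r>1/2$ on $C$. Permitted points satisfy $s\le r+\delta$. By Lemma 4.2(iii), $F=Q$ near such a point unless $p\in B(v/\alpha,q\sigma)$. This event has probability at most $q^{n-1}$, and Lemma 4.1 completes the proof. ∎

For $\theta=0$, Theorems 3.2 and 4.1 determine the exponent $n-1$. Theorems 3.1 and 4.1 already establish the threshold $1/2$, but for $\theta>0$ the base in Theorem 4.1 stays bounded as $\kappa$ grows. To obtain a power of $\kappa$, we apply a hidden hyperbolic rotation. It leaves an indefinite quadratic unchanged while making the support of the perturbation thin.

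**Problem 4.2.** Let $n\ge4$, $d=\lfloor n/2\rfloor$, $\Lambda\ge1$, $0<\alpha\le1$, and let $U$ be an orthogonal $d\times d$ matrix. Define a linear mapping $S$ of $v=(y,z)\in R^d\times R^{n-1-d}$ in two steps. First replace $y$ by $Uy$. Then apply
$$\begin{pmatrix}\Lambda&\sqrt{\Lambda^2-1}\\\sqrt{\Lambda^2-1}&\Lambda\end{pmatrix}$$
to each pair $(y_{i+1},z_i)$, $1\le i\le d-1$. Put $A=(2\Lambda/\alpha)S$ and $p=(\sigma,0,\dots,0)$. Let $F$ be the gradient of $f(s,Av)$, where
$$f(s,y,z)=h_p(s,y)-\tfrac12\|z\|^2.$$

**Theorem 4.2.** *Let $C\ne R^n$, $n\ge4$ and $0\le\theta<1/2$. There is $x_0\in C$ from which every successful method needs at least*
$$\big(10^{-6}(1-2\theta)^6\kappa\big)^{(n-3)/8}$$
*evaluations.*

*Proof.* Put $\gamma=1-2\theta$. We may assume $\gamma^6\kappa\ge10^6$. Choose
$$\alpha^2=\frac\gamma8,\qquad r=\frac\gamma{28},\qquad m=\frac1{1+2\alpha^2},\qquad\Lambda^4=\frac{m\kappa r\alpha^2}{64},\qquad\delta=\frac\theta m.$$
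Then
$$2\delta+7r\le1-\gamma/2,\qquad(\gamma\Lambda/2)^4\ge10^{-6}\gamma^6\kappa\ge1.\tag{4.4}$$
Assume (4.1), and take Problem 4.2 with $U$ Haar distributed.

Since $\|S^{\pm1}\|\le2\Lambda$, we have $\|A^{-1}\|\le\alpha$ and $\|A\|\le4\Lambda^2/\alpha$. Hence $\|J\|\le64\Lambda^4/(r\alpha^2)=m\kappa$. By (4.2), the quadratic form of $J^{-1}$ at a unit vector $(a,b)$ lies between $-a^2-\alpha^2\|b\|^2$ and $(|a|+\sqrt2\alpha\|b\|)^2$. So $\|J^{-1}\|\le1/m$ and $F$ is regular. Its zero $(0,A^{-1}(y^*,0))$ belongs to $C$.

The mapping $S$ preserves $\|y\|^2-\|z\|^2$. Therefore the gradient $Q$ of the quadratic part of $f(s,Av)$ does not depend on $U$. As before, $\|Q(0)\|=1$ and $\|Q\|>1/2$ on $C$.

Fix a permitted point $(s,v)$, and write $(2\Lambda/\alpha)v=(y,z)$ and $Uy=(\xi_1,\xi')$. By Lemma 4.2(iii) and (4.4), $F=Q$ near this point unless both of the following hold:

- $\xi_1\ge a_0:=\gamma\sigma/2$;
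- $\xi'$ lies in a ball of radius $\sigma/\Lambda$ in $R^{d-1}$ whose center does not depend on $U$.

The vector $Uy$ is uniform on the sphere of radius $R=\|y\|$, and we may assume $R\ge a_0$. On the part $\xi_1\ge a_0$, the area element is at most $(R/a_0)\,d\xi'$. The area of the whole sphere is at least twice the volume of a ball of radius $R$ in $R^{d-1}$. Since $d\ge2$, the probability of the two conditions is at most
$$\frac R{2a_0}\Big(\frac\sigma{\Lambda R}\Big)^{d-1}\le\frac12\Big(\frac2{\gamma\Lambda}\Big)^{d-1}.$$
Now apply Lemma 4.1, using (4.4) and $d-1\ge(n-3)/2$. ∎

Finally, we measure the margin by the size of $C$ rather than by the initial residual. If $C=B(0,1)$ and $x_0=0$, then $\rho\le M$, so Algorithm 2.1 stays in $B(0,1+\kappa/2)$. The next problem shows that this radius has the correct order.

**Problem 4.3.** Take $\psi$ with $r=1$, and let $\chi(s)=\int_0^s(t-\psi(t-1))\,dt$. For $K\ge100$, define on $R^2$
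$$H(s,y)=-\tfrac12(s-4)^2+\tfrac12(y-1)^2-K\big[\chi(s)+\psi(s-2-\sigma\psi(y))-\tfrac52s+\sigma y\big].$$

**Theorem 4.3.** *Let $C=B(0,1)$, $x_0=0$ and $\kappa\ge10^7$. A successful method that evaluates only in $B(0,10^{-7}\kappa)$ needs at least $\frac23\exp(n/\kappa^2)$ evaluations.*

*Proof.* Put $K=\kappa/10800$. We have $0\le\chi''\le1$, $\chi(s)=s^2/2$ for $s\le1$, and $\chi'(s)=3/2$ for $s\ge2$. It follows that $\nabla H(4,1)=0$. The term $\psi(s-2-\sigma\psi(y))$ vanishes for $s\le2$, while $\chi''$ vanishes for $s\ge2$. So $\nabla^2H$ has the form (4.3) everywhere. Its norm is at most $4K$, and by (4.2) its inverse has norm at most $3$.

On $s\le1$, the function $H$ equals a quadratic with Hessian $\operatorname{diag}(-K-1,1)$ and stationary point $y_0(\beta,1)$, where
$$y_0=1+\sigma K,\qquad\gamma=\frac{4+5K/2}{y_0}\le4,\qquad\beta=\frac\gamma{K+1}\le\frac4K.$$
The directions $(\beta,1)$ and $(1,\gamma)$ are conjugate for this Hessian. Substitute $(s,y)=(\beta a+w,\,a+\gamma w)$. This substitution has norm at most $5$, and its inverse has norm at most $6$. Up to a constant, the quadratic becomes
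$$\tfrac12(1-\beta\gamma)(a-y_0)^2+\tfrac12bw^2,\qquad b=\gamma^2-K-1.$$

Let $e$ be a uniformly distributed unit vector in $R^{n-1}$. Let $F(a,z)$ be the gradient of
$$H(\beta a+w,\,a+\gamma w)+\tfrac12b(\|z\|^2-w^2),\qquad w=e^Tz.$$
Then $F$ is regular with $m=1/108$ and $M=100K$, and its zero has norm at most $6\sqrt{17}<25$.

Dilate $C$ to $B(0,25)$. Permitted points then have norm at most $K/8$, so $\beta a\le1/2$. Near such a point, $F$ equals
$$Q(a,z)=\big((1-\beta\gamma)(a-y_0),\,bz\big)$$
unless $e^Tz\ge1/2$. For a unit vector $v\in R^{n-1}$ and $t\ge0$, the cap $e^Tv\ge t$ has probability at most $\exp(-(n-1)t^2/2)$; see [18]. So the exceptional event has probability at most $\exp(-8(n-1)/K^2)\le\exp(-n/\kappa^2)$. Since $y_0>50$, we have $\|Q\|>\|Q(0)\|/2$ on $C$, and Lemma 4.1 applies. ∎

## 5. Conclusions

Under Assumption H, convex-constrained symmetric equations can be solved by a norm descent derivative-free algorithm with a dimension-free number of evaluations, provided that $F$ is available within distance $\|F(x_0)\|/(2m)$ of the feasible set. For large $\kappa$, no smaller multiple of $\|F(x_0)\|/m$ suffices, on any closed convex set other than $R^n$ with nonempty interior. For feasible methods the exact exponent of $\kappa$ is $n-1$, and a single negative eigenvalue is enough to force it.

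We have not determined the exact exponent for $0<\theta<1/2$. For $n\ge4$, our bounds place it between $(n-3)/8$ and $\min\{n-1,\,n/2+1\}$.
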